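\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PX}{\mathbf{P}_{\mathbf{X}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{A short proof of the rate of convergence of fully connected deep neural network regression estimates}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract}\\
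Kohler and Langer showed that least squares estimates based on fully connected ReLU networks avoid the curse of dimensionality if the regression function satisfies a hierarchical composition model. They treated wide networks of logarithmic depth and deep networks of constant width. We give a short proof which covers both cases, and all shapes in between, and which saves one logarithmic factor. It rests on two observations. First, a piecewise Taylor polynomial with $N^2$ pieces can be evaluated to the required accuracy by a bounded number of look-ups in $N\times N$ tables, so a look-up is the only operation for which a network has to be built. Second, the least squares criterion depends only on finitely many points, and on these a ReLU network can reproduce threshold neurons exactly. Hence the jumps of the piecewise polynomial need no treatment.

\section{Introduction}

One explanation for the success of deep learning with high-dimensional data is that neural networks can exploit a compositional structure of the function to be estimated. For fully connected ReLU networks this was made precise in Theorem 1 of Kohler and Langer \cite{KL21}, whose proof takes twenty lemmas. In this article we derive their theorem from five short ones. Apart from Taylor's formula and elementary probability, the only result we quote is Warren's bound on the number of sign patterns of polynomials.

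\subsection{Nonparametric regression}

Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed with values in $\R^d\times\R$ and $\E\{Y^2\}<\infty$. From the last $n$ of these pairs we want to recover the regression function $m(\bx)=\E\{Y|\bX=\bx\}$. An estimate $m_n$ is judged by its $L_2$-error
\[
\int|m_n(\bx)-m(\bx)|^2\,\PX(d\bx).
\]

\subsection{Neural networks}

A fully connected network of depth $L$ and width $r$ has $L$ hidden layers with $r$ neurons each. Every neuron applies the ReLU function $\sigma(t)=\max\{t,0\}$ to its \emph{input}, which is an affine function of the values in the preceding layer (of $\bx\in\R^d$ in case of the first layer). The output of the network is an affine function of the values in the last hidden layer. The coefficients of all these affine functions are the \emph{weights}, and they may be arbitrary real numbers. We write $\F(L,r)$ for the resulting class of functions.

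A least squares estimate is a measurable choice of $\tilde m_n\in\F(L_n,r_n)$ with
\begin{equation}\label{ls}
\frac1n\sum_{i=1}^n|\tilde m_n(\bX_i)-Y_i|^2
\le\inf_{f\in\F(L_n,r_n)}\frac1n\sum_{i=1}^n|f(\bX_i)-Y_i|^2+\frac1n .
\end{equation}
This includes exact minimizers whenever they exist.

\subsection{Curse of dimensionality}

Rates of convergence depend on the smoothness of $m$, which we measure as follows.

\begin{definition}
Let $C>0$ and $p=q+s$ with $q\in\N_0$ and $0<s\le1$. A function $g:\R^K\to\R$ is $(p,C)$-smooth if its partial derivatives of order $q$ exist and satisfy $|\partial^{\bj}g(\bx)-\partial^{\bj}g(\bz)|\le C\|\bx-\bz\|^s$ for all $\bx,\bz\in\R^K$.
\end{definition}

For such functions of $d$ variables the minimax rate is $n^{-2p/(2p+d)}$ (Stone \cite{Sto82}), which is slow for large $d$. Bauer and Kohler \cite{BK19} and Schmidt-Hieber \cite{Sch20} obtained rates free of $d$ for sparse networks when $m$ is composed of functions of few variables. Kohler and Langer \cite{KL21} removed the sparsity constraint. Their main tool is a supremum norm approximation of order $N^{-2p/d}$ by networks whose width or depth is of order $N$. For very deep networks such bounds are also due to Yarotsky \cite{Y18} and Yarotsky and Zhevnerchuk \cite{YZ20}. Lu et al.\ \cite{LSYZ21} and Yang \cite{Yan24} let width and depth vary together, and Fan, Gu and Zhou \cite{FGZ22} and Nagler and Langer \cite{NL26} analyzed compositional models in that generality. Recently Nagler \cite{Na26} obtained the sharp approximation rate for H\"older functions with bounded weights, and with it a regression rate without logarithmic factors. He also gave simplified proofs of the standard components of the construction.

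The established construction, as laid out in \cite{Na26}, imitates a piecewise Taylor polynomial and has four parts. The first locates the cube containing $\bx$. The second retrieves the Taylor coefficients by piecewise linear interpolation and bit extraction. The third multiplies approximately, usually by means of the sawtooth functions of \cite{Y17}. The fourth repairs the error near the faces of the cubes, by medians of shifted networks in \cite{LSYZ21,NL26,Na26} and by B-spline weights on $2^d$ shifted partitions in \cite{KL21}. In \cite{KL21} the wide and the deep case need separate constructions.

\subsection{Main results in this article}

We show that for the regression problem a single network is enough, namely one which reads an entry from an $N\times N$ table. Every number in the evaluation of the Taylor polynomial is needed only to boundedly many digits in base $N$. Finding a digit is a look-up, retrieving a coefficient is a look-up, and multiplying two digits is a look-up in the multiplication table. This replaces the first three parts, and since the arithmetic is exact, no errors of subnetworks have to be tracked. The fourth part disappears. We compare the estimate with the discontinuous approximation itself, which is allowed because on the sample it coincides with a ReLU network. Width and depth enter the construction only through the look-up network (Lemma~\ref{lelook}), which handles all shapes at once.

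Several ingredients are known. Lemma~\ref{lelook} is a version of the bit extraction of Koiran and Sontag \cite{KS97} and Bartlett, Maiorov and Meir \cite{BMM98}; for versions with variable width and depth see \cite{LSYZ21,KCLS25}. In their lower bounds on the VC dimension, \cite{KS97,BMM98} also pass from linear and threshold neurons to other activation functions on a finite set. Kong et al.\ \cite{KCLS25} derive approximation and regression rates for networks of linear and threshold neurons, and they point out that the approximation rates should carry over to ReLU networks with large weights. Multiplication through binary digits appears in Liang and Srikant \cite{LS17} and Safran and Shamir \cite{SS17}. The induction over the levels of the model is the usual one (cf.\ \cite{KL21,Sch20}). In the statistical part we use the offset symmetrization of Liang, Rakhlin and Sridharan \cite{LRS15} and the counting argument of \cite{BMM98}. What is new, to the best of our knowledge, is the reduction of the whole approximation to boundedly many look-ups and its combination with the comparison on the sample.

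\subsection{Notation}

For $N\in\N$ we put $[N]=\{0,\dots,N-1\}$. The components of $\bx$ are $x^{(i)}$, and for a multi-index $\bj$ the symbols $\|\bj\|_1$, $\bj!$, $\bx^{\bj}$ and $\partial^{\bj}$ have their usual meaning. We write $\|\bx\|$ for the Euclidean norm and $\|f\|_{\infty,Q}=\sup_{\bx\in Q}|f(\bx)|$. The threshold function is $H=1_{[0,\infty)}$. Truncation at height $\beta$ is $T_\beta t=\max\{-\beta,\min\{t,\beta\}\}$, and it is applied to functions and classes of functions pointwise. The constants $c_1,c_2,\dots$ are positive and depend neither on $n$ nor on $N$.

\subsection{Outline}

Section~\ref{se2} states the theorem. In Section~\ref{se3} smooth functions are approximated by look-ups, and in Section~\ref{se4} look-ups are turned into networks. The theorem is proved in Section~\ref{se5}, using two statistical lemmas which are proved in the Appendix.

\section{Main result}\label{se2}

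We work with the model introduced in \cite{KL21}.

\begin{definition}
Let $\cP\subseteq[1,\infty)\times\N$. The classes $\mathcal H(l,\cP)$ of hierarchical composition models of level $l$ on $\R^d$ are defined recursively.

\noindent\textbf{a)} $\mathcal H(0,\cP)$ consists of the coordinate functions $\bx\mapsto x^{(i)}$.

\noindent\textbf{b)} $\mathcal H(l+1,\cP)$ consists of the functions $g(f_1,\dots,f_K)$, where $(p,K)\in\cP$, the function $g:\R^K\to\R$ is $(p,C)$-smooth for some $C>0$, and $f_1,\dots,f_K\in\mathcal H(l,\cP)$.
\end{definition}

A function $m\in\mathcal H(l,\cP)$ is thus built from finitely many functions $g$, with parameters $(p_g,K_g)\in\cP$. Let $p_{\max}$ and $K_{\max}$ be the largest values of $p_g$ and $K_g$. We set
\[
\nu_n=\max_{(p,K)\in\cP}n^{\frac{K}{2(2p+K)}},
\qquad\text{so that}\qquad
\frac{\nu_n^2}{n}=\max_{(p,K)\in\cP}n^{-\frac{2p}{2p+K}} .
\]
If $\cP$ is infinite, maxima over $\cP$ are read as suprema.

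\begin{theorem}\label{th1}
Assume that $\mathrm{supp}(\bX)$ is bounded, that $\E\{\exp(c_1Y^2)\}<\infty$ for some $c_1>0$, and that $m\in\mathcal H(l,\cP)$ for some $l\in\N$ and $\cP\subseteq[1,\infty)\times\N$. Let $\tilde m_n$ satisfy \eqref{ls}, let $c_2>0$ and set $m_n=T_{c_2\log n}\tilde m_n$. There is a constant $c_3\ge1$, depending only on $d,l,p_{\max}$ and $K_{\max}$, such that
\begin{equation}\label{shape}
L_n\ge c_3\log n,\qquad r_n\ge c_3,\qquad L_nr_n\ge c_3\,\nu_n\log n
\end{equation}
implies, for all sufficiently large $n$,
\begin{equation}\label{general}
\E\int|m_n(\bx)-m(\bx)|^2\,\PX(d\bx)\le c_4\cdot(\log n)^3\cdot\frac{(L_nr_n)^2}{n}.
\end{equation}
In particular, let $c_5,c_6\ge c_3$ and choose either

\smallskip
\noindent\textbf{a)} $L_n=\lceil c_5\log n\rceil$ and $r_n=\lceil c_6\,\nu_n\rceil$, or

\noindent\textbf{b)} $L_n=\lceil c_5\,\nu_n\log n\rceil$ and $r_n=\lceil c_6\rceil$.

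\smallskip
\noindent Then, for all sufficiently large $n$,
\begin{equation}\label{rate}
\E\int|m_n(\bx)-m(\bx)|^2\,\PX(d\bx)\le c_7\cdot(\log n)^5\cdot\max_{(p,K)\in\cP}n^{-\frac{2p}{2p+K}} .
\end{equation}
\end{theorem}

\begin{remark}
Parts a) and b) contain Theorem 1 a) and b) of \cite{KL21}, where the factor is $(\log n)^6$. There it is assumed in addition that each $g$ is Lipschitz continuous and has bounded derivatives on the whole space. We need such bounds only on cubes, where they follow from the smoothness because $p_g\ge1$. As in \cite{KL21}, the distribution of $\bX$ need not have a density and the noise may depend on $\bX$.
\end{remark}

\begin{remark}
We do not reprove the supremum norm approximation by ReLU networks in Theorems 2 and 3 of \cite{KL21}; our proof shows that the rate of convergence does not require it. We do use that the weights in $\F(L,r)$ are unrestricted, as they are in \cite{KL21}. The argument does not apply to the classes with bounded weights studied in \cite{NL26,Na26}.
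\end{remark}

\section{Approximation of smooth functions by table look-ups}\label{se3}

No networks occur in this section. Let $N\ge2$ be an integer. A \emph{table} is a map $A:[N]^2\to\N_0$, extended by zero to $\Z^2$, and a \emph{look-up} is the operation $(u,v)\mapsto A(\lfloor u\rfloor,\lfloor v\rfloor)$ on $\R^2$.

\begin{definition}\label{detab}
For $S\in\N_0$ let $\T_N(S)$ be the class of all functions $h$, of any number of real variables $\bx$, which can be computed as follows. For $i=1,\dots,S$ put
\[
y_i=A_i(\lfloor u_i\rfloor,\lfloor v_i\rfloor),
\]
where $A_i$ is a table with entries less than $N^S$ and $u_i,v_i$ are affine functions of $(\bx,y_1,\dots,y_{i-1})$. Then $h(\bx)$ is an affine function of $(\bx,y_1,\dots,y_S)$.
\end{definition}

These classes increase with $S$, and $\T_N(0)$ consists of the affine functions. Carrying out computations one after another gives
\begin{equation}\label{comp}
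h_i\in\T_N(S_i)\ \ (i=0,\dots,K)
\quad\Longrightarrow\quad
h_0(h_1,\dots,h_K)\in\T_N(S_0+\dots+S_K).
\end{equation}

\begin{theorem}\label{th2}
Let $g:\R^K\to\R$ be $(p,C)$-smooth with $p=q+s$, and let $a>0$. There are $S\in\N$, depending only on $q$ and $K$, and a constant $c_8$ such that for every sufficiently large $N$ some $h\in\T_N(S)$ satisfies
\[
\|g-h\|_{\infty,[-a,a]^K}\le c_8\cdot N^{-2p/K}.
\]
\end{theorem}

The proof uses written arithmetic in base $N$.

\begin{lemma}\label{learith}
Let $k\in\N$. Each of the following functions agrees on the given domain with a member of $\T_N(k^2+2k)$:

\noindent\textbf{a)} $t\mapsto\lfloor t\rfloor$ on $[0,N^k)$;

\noindent\textbf{b)} $(t,t')\mapsto t\cdot t'$ on $[N^k]^2$;

\noindent\textbf{c)} an arbitrary map $\varphi:[N^2]\to[N^k]$.
\end{lemma}

\begin{proof}
The digits of $\lfloor t\rfloor=\sum_{i<k}t_iN^i$ are
\[
t_i=\Big\lfloor N^{-i}\Big(t-\sum_{i<j<k}t_jN^j\Big)\Big\rfloor\in[N]
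\qquad(i=k-1,\dots,0).
\]
Each of them is one look-up in the table $A(u,v)=u$, with $v=0$. This proves a). For b) compute the $2k$ digits of $t$ and $t'$, write $tt'=\sum_{i,j<k}N^{i+j}t_it'_j$, and read the $k^2$ products $t_it'_j$ from the table $A(u,v)=uv$. For c) compute the two digits $t_1,t_0$ of $t\in[N^2]$ and use the table $A(u,v)=\varphi(Nu+v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Replacing $g$ by $\bx\mapsto g(3a\bx-(a,\dots,a))$, which changes only $C$, we see that it suffices to approximate $g$ on $[0,1)^K$. Put
\[
M=\lfloor N^{2/K}\rfloor\ge N^{2/K}/2
\qquad\text{and}\qquad
R=N^{2(q+1)}\ge M^p .
\]
For $\bx\in[0,1)^K$ let $\bz$ be the grid point with $z^{(i)}=\lfloor Mx^{(i)}\rfloor/M$. With $\gamma_{\bj}=\partial^{\bj}g/\bj!$, Taylor's formula and the H\"older condition give
\begin{equation}\label{taylor}
\Big|g(\bx)-\sum_{\|\bj\|_1\le q}\gamma_{\bj}(\bz)(\bx-\bz)^{\bj}\Big|\le c_9\cdot M^{-p}.
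\end{equation}
Split $\gamma_{\bj}=\gamma_{\bj}^+-\gamma_{\bj}^-$ into its positive and negative part and round every factor:
\[
h(\bx)=\sum_{\|\bj\|_1\le q}
\frac{\lfloor R\gamma_{\bj}^+(\bz)\rfloor-\lfloor R\gamma_{\bj}^-(\bz)\rfloor}{R}
\cdot\prod_{i=1}^K\bigg(\frac{\lfloor R(x^{(i)}-z^{(i)})\rfloor}{R}\bigg)^{j^{(i)}}.
\]
Each summand in \eqref{taylor} has at most $q+1$ factors. They are bounded independently of $N$, and rounding moves each of them by at most $1/R\le M^{-p}$. Hence $|g-h|\le c_{10}M^{-p}\le c_8N^{-2p/K}$ on $[0,1)^K$.

It remains to compute $h$ on this cube. Let $N$ be so large that all $|\gamma_{\bj}|$ are less than $N$ there. Then all numbers below lie in $[0,NR^{q+1})$, so Lemma~\ref{learith} applies with $k=2(q+1)^2+1$. Part a) yields the integers $\lfloor Mx^{(i)}\rfloor$, hence $\bz$, and then the integers $\lfloor R(x^{(i)}-z^{(i)})\rfloor$. The index
\[
\sum_{i=1}^KM^{i-1}\lfloor Mx^{(i)}\rfloor\in[M^K]\subseteq[N^2]
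\]
determines $\bz$, so part c) yields the integers $\lfloor R\gamma_{\bj}^{\pm}(\bz)\rfloor$. Finally, $h(\bx)$ is a fixed linear combination of products of at most $q+1$ of these integers, and part b) yields the products. The number of these operations depends only on $q$ and $K$, so \eqref{comp} completes the proof.
\end{proof}

\section{Approximation of hierarchical composition models by neural networks on finite sets}\label{se4}

The next theorem contains all we need to know about the expressive power of $\F(L,r)$. Note that the network $f$ in (ii) depends on the finite set, whereas $h$ does not.

\begin{theorem}\label{th3}
Let $m\in\mathcal H(l,\cP)$ be as in Theorem~\ref{th1} and let $a>0$. There are a constant $c_{11}\ge1$, depending only on $d,l,p_{\max}$ and $K_{\max}$, and a constant $c_{12}$ such that for every sufficiently large $N$ there is a measurable function $h:\R^d\to\R$ with the following properties.
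\begin{itemize}
\item[(i)] $\|m-h\|_{\infty,[-a,a]^d}\le c_{12}\cdot\max_{(p,K)\in\cP}N^{-2p/K}$.
\item[(ii)] If $L\ge c_{11}\log N$, $r\ge c_{11}$ and $Lr\ge c_{11}N\log N$, then on every finite subset of $\R^d$ the function $h$ coincides with some $f\in\F(L,r)$.
\end{itemize}
\end{theorem}

We build $h$ from linear and threshold neurons. Let $\G(L,r)$ be defined like $\F(L,r)$, except that each neuron applies either the identity or $H$ in place of $\sigma$. One linear neuron per layer can store a value or accumulate a sum. In particular, $\G(L,r)$ increases with $L$ and $r$. Since compositions of affine maps are affine, networks can be stacked without additional layers.

\begin{lemma}\label{lefinite}
On every finite set, a function $h\in\G(L,r)$ coincides with some $f\in\F(L,2r)$.
\end{lemma}

\begin{proof}
On the finite set, the inputs of the neurons of $h$ take finitely many values. Choose $\delta>0$ such that none of them lies in $(-\delta,0)$. For all $t$ outside this interval,
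\[
t=\sigma(t)-\sigma(-t)\qquad\text{and}\qquad H(t)=\sigma(t/\delta+1)-\sigma(t/\delta).
\]
Replace each neuron by the corresponding pair of ReLU neurons. By induction over the layers, no value on the finite set changes.
\end{proof}

\begin{lemma}\label{lelook}
Let $A$ be a table with entries in $\{0,1\}$, and let $D,W\in\N$ satisfy $DW\ge N$. Then $(u,v)\mapsto A(\lfloor u\rfloor,\lfloor v\rfloor)$ belongs to $\G(3D,4W+2)$.
\end{lemma}

\begin{proof}
The indicator function of $[i,i+1)$ is $e_i(u)=H(u-i)-H(u-i-1)$. Let $\alpha_j=A(\lfloor u\rfloor,j)$ be the entries of the row selected by $u$. Then
\begin{equation}\label{select}
A(\lfloor u\rfloor,\lfloor v\rfloor)=\sum_{j\in[DW]}\alpha_je_j(v)=\sum_{j\in[DW]}H\big(\alpha_j+e_j(v)-2\big).
\end{equation}

In a \emph{first step} we load the row. We cut it into $W$ blocks of length $D$ and encode block $b\in[W]$ in the number
\[
w_{b,0}=\sum_{k\in[D]}2^{-k}\alpha_{bD+k}
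=\sum_{i\in[DW]}\Big(\sum_{k\in[D]}2^{-k}A(i,bD+k)\Big)\,e_i(u).
\]
These $W$ numbers are fixed linear combinations of the same $DW$ functions $e_i(u)$. We obtain them with $D$ layers, each of which evaluates $W$ of the $e_i(u)$ and stores $u$, $v$ and the $W$ partial sums. This takes $3W+2$ neurons per layer.

In a \emph{second step} we unpack all blocks in parallel, one bit per round. The number $w_{b,t}=\sum_{k=t}^{D-1}2^{t-k}\alpha_{bD+k}$ lies in $\alpha_{bD+t}+[0,1)$. Hence for $t=0,\dots,D-1$ and $j=bD+t$,
\[
\alpha_j=H(w_{b,t}-1)\qquad\text{and}\qquad w_{b,t+1}=2(w_{b,t}-\alpha_j).
\]
Round $t$ takes two layers. For each $b$, the first one holds the four values $w_{b,t}$, $\alpha_j$, $H(v-j)$ and $H(v-j-1)$, and the second one holds $w_{b,t+1}$ and the $j$-th term of \eqref{select}. Two more neurons per layer store $v$ and the sum of the terms from earlier rounds. After $D$ rounds the whole sum \eqref{select} is an affine function of the last layer.
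\end{proof}

For $D=1$ the table is stored in the $N^2$ weights between two layers. For $W=1$ it is stored in $N$ weights with $N$ binary digits each. These two extremes correspond to parts a) and b) of Theorem~\ref{th1}.

\begin{proof}[Proof of Theorem~\ref{th3}]
Put $\epsilon_N=\max_gN^{-2p_g/K_g}$, where $g$ runs over the functions from which $m$ is built. In a \emph{first step} we show by induction on the level that, for large $N$, some $h\in\T_N(S)$ approximates $m$ on $[-a,a]^d$ with error $O(\epsilon_N)$, where $S\in\N$ depends only on $l$, $p_{\max}$ and $K_{\max}$. This gives (i).

Models of level $0$ are affine and need no approximation. Let $m=g(f_1,\dots,f_K)$, and let $h_1,\dots,h_K$ be the approximations of $f_1,\dots,f_K$. Since $\epsilon_N\to0$, for large $N$ all $f_i$ and $h_i$ map $[-a,a]^d$ into a fixed interval $[-a',a']$. Let $h_0$ be the approximation of $g$ on $[-a',a']^K$ from Theorem~\ref{th2}, let $C_{Lip}$ be a Lipschitz constant of $g$ on this cube, and set $h=h_0(h_1,\dots,h_K)$. On $[-a,a]^d$ we have
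\[
|h-m|\le\|h_0-g\|_{\infty,[-a',a']^K}+C_{Lip}\sum_{i=1}^K|h_i-f_i|=O(\epsilon_N),
\]
and \eqref{comp} bounds the number of look-ups.

In a \emph{second step} we prove (ii). Set
\[
\lambda=3S^2\lceil\log_2N\rceil,\qquad\rho=2(d+S+6),\qquad c_{11}=24S^2\rho .
\]
As $\lambda\le6S^2\log N$, the conditions in (ii) imply $L\ge\lambda$, $r\ge\rho$ and $Lr\ge4\lambda\rho N$. So $D=\lfloor L/\lambda\rfloor$ and $W=\lfloor r/\rho\rfloor$ are positive and satisfy $DW\ge Lr/(4\lambda\rho)\ge N$.

Writing the entries in binary, we express each of the $S$ tables of $h$ as a linear combination of $S\lceil\log_2N\rceil$ tables with entries in $\{0,1\}$. We stack the networks of Lemma~\ref{lelook} for all these tables, in the order given by Definition~\ref{detab}. We add $d+S$ linear neurons per layer, which store $\bx$ and accumulate $y_1,\dots,y_S$. This shows
\[
h\in\G(\lambda D,\,4W+2+d+S)\subseteq\G(L,\rho W/2).
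\]
Since $\rho W\le r$, Lemma~\ref{lefinite} gives (ii).
\end{proof}

\section{Proof of Theorem 1}\label{se5}

Choose $a$ with $\mathrm{supp}(\bX)\subseteq[-a,a]^d$ and put $\beta=c_2\log n$. For large $n$ we have $1\le\beta\le n$ and $|m|\le\beta$ on this cube. The $L_2$-error is then at most $4\beta^2$, so in proving \eqref{general} we may assume $L_nr_n\le n$.

Let $h$ be the function of Theorem~\ref{th3} for $N=\lceil\nu_n\rceil$, which tends to infinity with $n$. Every $(p,K)\in\cP$ satisfies $N^{-4p/K}\le n^{-2p/(2p+K)}\le\nu_n^2/n$. Hence by (i)
\[
\int|h(\bx)-m(\bx)|^2\,\PX(d\bx)\le c_{12}^2\cdot\frac{\nu_n^2}{n}.
\]
Set $c_3=2c_{11}$. Because $N\le\min\{2\nu_n,n\}$, condition \eqref{shape} implies the conditions in (ii). Thus for every outcome of the sample some $f\in\F(L_n,r_n)$ agrees with $h$ at $\bX_1,\dots,\bX_n$, and \eqref{ls} yields
\begin{equation}\label{compare}
\frac1n\sum_{i=1}^n|\tilde m_n(\bX_i)-Y_i|^2\le\frac1n\sum_{i=1}^n|h(\bX_i)-Y_i|^2+\frac1n .
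\end{equation}
Moreover, for large $n$,
\[
\E\{Y^21_{\{|Y|>\beta\}}\}\le\frac{2}{c_1}\,e^{-c_1\beta^2/2}\,\E\{\exp(c_1Y^2)\}\le\frac1n .
\]
Now Lemmas~\ref{leoracle} and~\ref{lecover} in the Appendix bound the expected $L_2$-error of $m_n$ by
\[
\frac{4c_{12}^2\,\nu_n^2+400\,c_2^2(\log n)^2\big(10(d+3)(L_nr_n)^2\log n+1\big)+32}{n}.
\]
Since $1\le\nu_n\le L_nr_n$, this proves \eqref{general} for large $n$, with $c_4=5000(d+3)c_2^2$. The choices a) and b) both satisfy \eqref{shape} and $L_nr_n\le4c_5c_6\nu_n\log n$, which gives \eqref{rate}. \qed

\appendix

\section{APPENDIX: AUXILIARY RESULTS}

Both results below are of a standard type. We prove them so that the argument is complete. Let $\cN=\cN(n,\beta,L,r)$ be the smallest number with the following property: for all $\bx_1,\dots,\bx_n\in\R^d$ there are at most $\cN$ \emph{representatives} in $T_\beta\F(L,r)$ such that every function in this class is within $1/n$ of one of them at all $n$ points.

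\subsection{An inequality from empirical process theory}

In the next lemma the function $h$ need not be a network. The proof follows the method of \cite{LRS15}.

\begin{lemma}\label{leoracle}
Let $\beta\ge1$ and $|m(\bX)|\le\beta$ almost surely. If an estimate $\tilde m_n\in\F(L,r)$ satisfies \eqref{compare} for a nonrandom function $h\in L_2(\PX)$, then $m_n=T_\beta\tilde m_n$ satisfies
\[
\E\int|m_n-m|^2\,d\PX\le4\int|h-m|^2\,d\PX+\frac{400\beta^2(\log\cN+1)}{n}+32\,\E\{Y^21_{\{|Y|>\beta\}}\}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu_n$ denote integration with respect to the distribution of $(\bX,Y)$ and the empirical distribution of the sample. Put $\tau=4\E\{Y^21_{\{|Y|>\beta\}}\}$ and $\kappa=1/(100\beta^2)$. For $f\in T_\beta\F(L,r)$ define the following functions of $(\bx,y)$:
\[
\Delta_f=(f-m)^2,\qquad
\ell_f=(f-T_\beta y)^2-(m-T_\beta y)^2,\qquad
\psi_f=\ell_f-\tfrac12\Delta_f .
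\]

In a \emph{first step} we split the error. From $\psi_f=\frac12(f-m)^2-2(f-m)(T_\beta y-m)$ we get $|\psi_f|\le5\beta|f-m|\le10\beta^2$, and so $\kappa\psi_f^2\le\Delta_f/4$. Since $m(\bX)=\E\{Y|\bX\}$,
\[
\mu\ell_f=\mu\Delta_f+2\E\{(f-m)(\bX)\,(Y-T_\beta Y)\}\ge\mu\Delta_f-\tau .
\]
Therefore $\mu(\psi_f-\kappa\psi_f^2)\ge\frac14\mu\Delta_f-\tau$ and $\mu_n(\psi_f+\kappa\psi_f^2)\le\mu_n\ell_f$. Taking $f=m_n$ we obtain
\begin{equation}\label{split}
\tfrac14\mu\Delta_{m_n}\le\mu_n\ell_{m_n}+\tau+Z,
\qquad
Z=\sup_f\big\{\mu(\psi_f-\kappa\psi_f^2)-\mu_n(\psi_f+\kappa\psi_f^2)\big\}.
\end{equation}
By continuity in the weights, all suprema over $f$ may be restricted to networks with rational weights, so they are measurable.

In a \emph{second step} we bound $\E\mu_n\ell_{m_n}$. Truncation does not increase distances, so $|m_n(\bX_i)-T_\beta Y_i|\le|\tilde m_n(\bX_i)-Y_i|$. Hence \eqref{compare} gives
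\[
\E\mu_n\ell_{m_n}\le\E|h(\bX)-Y|^2-\E|m(\bX)-T_\beta Y|^2+\frac1n
\le\int|h-m|^2\,d\PX+\tau+\frac1n .
\]
The last inequality holds because $\E|h(\bX)-Y|^2=\int|h-m|^2d\PX+\E|m(\bX)-Y|^2$, and because $|m(\bX)-Y|^2\le4Y^2$ whenever $T_\beta Y\ne Y$.

In a \emph{last step} we bound $\E Z$. By Jensen's inequality, $\E Z$ does not decrease if we replace $\mu$ by the empirical distribution of an independent second sample. Exchanging the $i$-th points of the two samples preserves their joint distribution. It flips the sign of the $i$-th difference of the values of $\psi_f$ and leaves the sum of the quadratic terms unchanged. So we may insert independent uniform signs $\varepsilon_i$ in front of these differences. Separating the two samples, we get
\[
\E Z\le\frac2n\,\E\sup_fU_f,
\qquad
U_f=\sum_{i=1}^n\big(\varepsilon_i\psi_f(\bX_i,Y_i)-\kappa\psi_f(\bX_i,Y_i)^2\big).
\]
Now condition on the sample. The derivative of the $i$-th summand with respect to the value $f(\bX_i)\in[-\beta,\beta]$ is $(\varepsilon_i-2\kappa\psi_f)(f+m-2T_\beta y)$, evaluated at $(\bX_i,Y_i)$, and has absolute value at most $5\beta$. Thus passing from $f$ to its representative changes $U_f$ by at most $5\beta$. From $\cosh t\le e^{t^2/2}$ we get $\E_\varepsilon\exp(2\kappa U_f)\le1$ for every $f$. With $f$ running over the representatives, Jensen's inequality gives
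\[
\E_\varepsilon\max_fU_f\le\frac1{2\kappa}\log\sum_f\E_\varepsilon\exp(2\kappa U_f)\le50\beta^2\log\cN .
\]
So $\E Z\le(100\beta^2\log\cN+10\beta)/n$. Inserting both bounds into \eqref{split} and using $40\beta+4\le400\beta^2$ proves the lemma.
\end{proof}

\subsection{A covering number bound}

We use Warren's theorem \cite{War68} in the form of Theorem 8.3 in \cite{AB99}. Let $P_1,\dots,P_J$ be real polynomials of degree at most $k\ge1$ in $V\le J$ variables. Then the vector $(H(P_1),\dots,H(P_J))$ takes at most $2(2eJk/V)^V$ values on $\R^V$. Together with the trivial bound $2^J$ for $J<V$, this shows that for all $J$ and $V$ the number of values is at most
\begin{equation}\label{warren}
(11Jk)^V .
\end{equation}
As in \cite{BMM98}, we apply this bound layer by layer. Doing so directly, without passing through the VC dimension, saves the logarithmic factor mentioned in Section~\ref{se2}.

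\begin{lemma}\label{lecover}
If $n\ge66$ and $L,r,\beta\le n$, then $\log\cN\le10(d+3)(Lr)^2\log n$.
\end{lemma}

\begin{proof}
A network in $\F(L,r)$ has $V\le(d+3)Lr^2$ weights. Fix $\bx_1,\dots,\bx_n$. For $k\le L$, the $k$-th \emph{pattern} of a network is the list of the values of $H$ at the inputs of all neurons in layer $k$, at all $n$ points. Its $(L+1)$-th pattern is the list of all $H(f(\bx_i)-\theta)$, where $f$ is the output and $\theta\in\frac1n\Z\cap[-\beta,\beta]$. Each pattern has at most $3n^3$ entries.

Fix the first $k-1$ patterns. Since $\sigma(t)=tH(t)$, on the set of weights producing these patterns the arguments of $H$ in the $k$-th pattern agree with fixed polynomials in the weights, of degree at most $k\le2n$. By \eqref{warren}, the $k$-th pattern then has at most $(66n^4)^V\le n^{5V}$ possible values. Altogether there are at most $n^{5V(L+1)}\le n^{10VL}$ sequences of patterns.

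If $f$ and $f'$ have the same last pattern, then no point of $\frac1n\Z$ lies strictly between $T_\beta f(\bx_i)$ and $T_\beta f'(\bx_i)$, so these values differ by at most $1/n$. Hence one representative for each sequence of patterns suffices.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB99} M.~Anthony and P.~L.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{BMM98} P.~L.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10:2159--2173, 1998.

\bibitem{BK19} B.~Bauer and M.~Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Annals of Statistics}, 47:2261--2285, 2019.

\bibitem{FGZ22} J.~Fan, Y.~Gu and W.-X.~Zhou. How do noise tails impact on deep ReLU networks? arXiv:2203.10418, 2022.

\bibitem{KL21} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics}, 49:2231--2249, 2021. With supplement: arXiv:1908.11133.

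\bibitem{KS97} P.~Koiran and E.~D.~Sontag. Neural networks with quadratic VC dimension. \emph{Journal of Computer and System Sciences}, 54:190--198, 1997.

\bibitem{KCLS25} I.~Kong, J.~Chen, S.~Langer and J.~Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110, 2025.

\bibitem{LS17} S.~Liang and R.~Srikant. Why deep neural networks for function approximation? In \emph{International Conference on Learning Representations}, 2017.

\bibitem{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem{LSYZ21} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis}, 53:5465--5506, 2021.

\bibitem{Na26} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

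\bibitem{NL26} T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

\bibitem{SS17} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{International Conference on Machine Learning}, 2017. arXiv:1610.09887.

\bibitem{Sch20} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48:1875--1897, 2020.

\bibitem{Sto82} C.~J.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053, 1982.

\bibitem{War68} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem{Yan24} Y.~Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

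\bibitem{Y17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{Y18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\bibitem{YZ20} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\end{thebibliography}

\end{document}
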